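\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb R}

\title{Orthogonal edges: A short proof that squared varifold distances add up along a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance-based reconstruction of a differentiation tree calls for a dissimilarity between cells that adds up along the paths of the tree. Maignant, Conrad and von Tycowicz showed that the squared varifold distance between root-to-node curves has this property in the limit of narrow kernels. Their proof treats consecutive edges and sibling edges separately, under three assumptions on how edges move apart. In this article, we give a shorter proof that handles all pairs of edges with one application of dominated convergence. It needs none of the three assumptions, and only one of the two inequalities originally imposed between the kernel widths.
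\end{abstract}

\section{Introduction}\label{sec:introduction}

Single-cell sequencing records the state of many cells at one instant, and trajectory inference seeks the history that produced them. When the cells are differentiating, this history is a rooted tree. The VeloTree method of Maignant, Conrad and von Tycowicz~\cite{velotree} follows the RNA velocity field backwards from each cell, compares the resulting curves by their squared varifold distance~\cite{kaltenmark}, and fits a tree to the matrix $\Delta$ so obtained. Its main theoretical result~\cite[Proposition~1]{velotree}, which first appeared in~\cite{gsi}, concerns a smoothly embedded tree. It states that $\Delta$ becomes additive along paths when the spatial and angular kernel widths $\sigma_x$ and $\sigma_t$ tend to zero at comparable rates. Our purpose is to prove this more simply.

\subsection{Additivity, an orthogonality problem}
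As observed in~\cite{velotree,gsi}, the varifold of a path is the sum of the varifolds of its edges, so the task is to show that these are nearly orthogonal. The two papers share the same argument, which is the only earlier one we know of. It has one lemma for consecutive edges, based on the spatial kernel, and one for sibling edges, based on the angular kernel. The passage from these lemmas to a whole path is sketched. Each lemma cuts both edges at arc length $\varepsilon$ from their common node, estimates four terms, and takes $\varepsilon=\sigma_x^p$ for a suitable exponent~$p$.

The term nearest to the node is bounded there by $\varepsilon^2$, which has to be $o(\sigma_x)$. The edges must therefore be well separated after an arc length $o(\sqrt{\sigma_x})$, and remain so. This is ensured by a monotonicity condition on distances, another on angles, and a lower bound on the rate at which branches turn~\cite[Assumptions~1--3]{velotree}. The authors comment that these conditions matter only for noisy data, but their proof for an exactly embedded tree uses all three.

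\subsection{Gaussian integrals over curves}
Integrate a Gaussian of width $\sigma$ centered at $x$ over a smooth compact curve, and divide by~$\sigma$. The result is bounded independently of $x$ and $\sigma$, and it tends to zero with $\sigma$ when $x$ is off the curve. Both facts are classical, and we include their short proofs. For hypersurfaces, the analogous integral appears in Huisken's monotonicity formula~\cite{huisken}, and its supremum is the entropy of Colding and Minicozzi~\cite{cm}. Combining such facts by dominated convergence is a standard device in the study of approximate identities.

\subsection{Our proof}
We apply this device to the inner product of two edges. After discarding the angular kernel, we integrate over the whole of one edge while a point of the other is held fixed. For almost every such point the result is $o(\sigma_x)$, and it is uniformly $O(\sigma_x)$. How fast the edges separate is then irrelevant. This removes the case distinction, the four-term decompositions, the choice of exponents and the three assumptions. We retain two ideas from~\cite{velotree,gsi}: the expansion along edges, and the lower bound on the norm of an edge obtained from a strip around the diagonal. Both are proved in full below.

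\subsection{Organization of the article}
Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:theory} states the result and deduces it from two estimates, whose proofs make up Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

The result compares a distance between curves with a distance on a tree. We recall each in turn.

\subsection{Varifold distance between curves}
Let $\alpha:[0,L_\alpha]\to\bR^d$ be a piecewise $C^1$ curve parameterized by arc length. Its oriented varifold~\cite{kaltenmark} is the linear form
\[
\mu_\alpha(\omega)=\int_0^{L_\alpha}\omega(\alpha(s),\alpha'(s))\,ds
\]
on test functions $\omega:\bR^d\times\mathbb S^{d-1}\to\bR$. Concatenating curves adds their varifolds. As in~\cite{velotree}, the space $W$ of test functions is the reproducing kernel Hilbert space of a product of Gaussians with widths $\sigma_x,\sigma_t>0$. The inner product of two varifolds in the dual space is then
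\begin{equation}\label{eq:inner}
\langle\mu_\alpha,\mu_\beta\rangle_{W^*}
=\int_0^{L_\alpha}\!\!\int_0^{L_\beta}
\exp\left(-\frac{\|\alpha(s)-\beta(u)\|^2}{\sigma_x^2}
-\frac{\|\alpha'(s)-\beta'(u)\|^2}{\sigma_t^2}\right)du\,ds,
\end{equation}
and the varifold distance is $d_{W^*}(\alpha,\beta)=\|\mu_\alpha-\mu_\beta\|_{W^*}$.

\subsection{Path distances on trees}
Given positive weights on the edges of a tree, the path distance $D_{ij}$ is the total weight of the shortest path between the nodes $i$ and $j$. Every path distance obeys the triangle inequality and the four-point condition~\cite{pereira}
\[
D_{ik}+D_{jl}\le\max(D_{ij}+D_{kl},\,D_{jk}+D_{li}).
\]
These two properties are used only to draw consequences from the main result.

\section{Theoretical guarantees}\label{sec:theory}

We work in a setting that contains the one of~\cite[Section~4]{velotree}.

\subsection{Assumptions}
Let $T=(V,E,r)$ be a finite rooted tree whose nodes $i$ are placed at points $x_i\in\bR^d$. Each edge $e$ is represented by a $C^1$ curve $\gamma_e:[0,\ell_e]\to\bR^d$ of length $\ell_e>0$, parameterized by arc length from the parent to the child. (Reversing every curve would leave~\eqref{eq:inner} unchanged.) We write $\mu_e=\mu_{\gamma_e}$, and we let $\gamma_i$ be the concatenation of the edges leading from $r$ to $i$, with $\mu_{\gamma_r}=0$.

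\begin{assumption}\label{A1}
The tangents are Lipschitz. There is $K>0$ such that
\[
\|\gamma_e'(s)-\gamma_e'(u)\|\le K|s-u|\qquad\text{for all } e\in E \text{ and } s,u\in[0,\ell_e].
\]
\end{assumption}

\begin{assumption}\label{A2}
Distinct edges do not overlap. If $e\ne f$, then $\gamma_e(s)\notin\gamma_f([0,\ell_f])$ for almost every $s\in[0,\ell_e]$.
\end{assumption}

Both follow from the definition of an embedded tree in~\cite{velotree}, before its three additional assumptions are made. Edges there are smooth regular compact arcs, which gives Assumption~\ref{A1}. Two of them have at most one point in common, and a regular arc visits a given point only finitely often, which gives Assumption~\ref{A2}.

\subsection{Results}
For two nodes $i$ and $j$, set $\Delta_{ij}=d_{W^*}(\gamma_i,\gamma_j)^2$. Throughout, Assumptions~\ref{A1} and~\ref{A2} are in force and $k_1>0$ is an arbitrary fixed constant.

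\begin{proposition}\label{prop:main}
If $i=i_1,\dots,i_N=j$ is the shortest path in $T$ between two distinct nodes, then
\[
\frac{\Delta_{ij}}{\sum_{k=1}^{N-1}\Delta_{i_ki_{k+1}}}\longrightarrow1
\qquad\text{as }\sigma_x\to0,\text{ uniformly in }\sigma_t\ge k_1\sigma_x .
\]
\end{proposition}

This contains \cite[Proposition~1]{velotree}, where the limit is taken under $k_1\sigma_x\le\sigma_t\le k_2\sigma_x$. (For $i=j$, both $\Delta_{ij}$ and the sum are zero.) The proof rests on one estimate for a single edge and one for a pair of edges, both established in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:diag}
Let $c=\exp(-1-K^2/k_1^2)$ and $e\in E$. If $\sigma_x\le\ell_e$ and $\sigma_t\ge k_1\sigma_x$, then
\[
\|\mu_e\|_{W^*}^2\ge c\,\ell_e\,\sigma_x .
\]
\end{lemma}

\begin{lemma}\label{lem:cross}
For any two distinct edges $e$ and $f$,
\[
\langle\mu_e,\mu_f\rangle_{W^*}=o(\sigma_x)
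\qquad\text{as }\sigma_x\to0,\text{ uniformly in }\sigma_t>0 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $P$ be the set of edges of the path from $i$ to $j$. These are the edges that belong to exactly one of the paths from $r$ to $i$ and from $r$ to $j$. The shared edges cancel, so
\[
\mu_{\gamma_i}-\mu_{\gamma_j}=\sum_{e\in P}\pm\mu_e .
\]
In particular, the dissimilarity between the two ends of an edge $e$ is $\Delta_e:=\|\mu_e\|_{W^*}^2$. Expanding the square and applying Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:error}
\Bigl|\Delta_{ij}-\sum_{e\in P}\Delta_e\Bigr|
\le\sum_{\substack{e,f\in P\\ e\ne f}}\langle\mu_e,\mu_f\rangle_{W^*}=o(\sigma_x).
\end{equation}
It remains to divide by $\sum_{e\in P}\Delta_e$, which for small $\sigma_x$ is at least $c\,\sigma_x\sum_{e\in P}\ell_e$ by Lemma~\ref{lem:diag}.
\end{proof}

The accompanying statements of~\cite{velotree} follow as well. Our two lemmas give $\langle\mu_e,\mu_f\rangle_{W^*}=o(\Delta_e+\Delta_f)$ for all $e\neq f$, which includes Lemmas~1 and~2 of that paper. By~\eqref{eq:error} and Lemma~\ref{lem:diag}, $\Delta$ differs by $o(\min_e\Delta_e)$ from the path distance with weights $\Delta_e$. Hence, in the limit of Proposition~\ref{prop:main},
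\begin{align*}
\Delta_{ik}&\le\Delta_{ij}+\Delta_{jk}+o(\min\nolimits_e\Delta_e),\\
\Delta_{ik}+\Delta_{jl}&\le\max(\Delta_{ij}+\Delta_{kl},\,\Delta_{jk}+\Delta_{li})+o(\min\nolimits_e\Delta_e).
\end{align*}

\section{Conclusion}\label{sec:conclusion}

The squared varifold distance is asymptotically additive because each edge has squared norm at least of order $\sigma_x$, while edges that do not overlap have inner product $o(\sigma_x)$. No analysis of the junctions is required. The guarantee of~\cite{velotree} therefore also covers branches that are tangent to infinite order, trunks that continue straight through a branch node, and edges that cross. Like the original statement, it concerns a fixed tree observed without noise. With noisy curves the shared edges no longer cancel exactly, and a guarantee in that case would have to relate the kernel widths to the noise level.

\appendix
\section{Proofs}\label{app:proofs}

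\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Take $\alpha=\beta=\gamma_e$ in~\eqref{eq:inner}. When $|s-u|\le\sigma_x$, we have $\|\gamma_e(s)-\gamma_e(u)\|\le\sigma_x$ and $\|\gamma_e'(s)-\gamma_e'(u)\|\le K\sigma_x$, so the integrand is at least $c$. For each $s\in[0,\ell_e]$, the $u\in[0,\ell_e]$ with $|s-u|\le\sigma_x$ fill an interval of length at least $\sigma_x$. The integral is thus at least $c\,\ell_e\,\sigma_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Write $\sigma=\sigma_x$. Dropping the angular term in~\eqref{eq:inner} gives, for every $\sigma_t$,
\begin{equation}\label{eq:F}
0\le\frac{\langle\mu_e,\mu_f\rangle_{W^*}}{\sigma}\le\int_0^{\ell_e}F_\sigma(\gamma_e(s))\,ds,
\qquad
F_\sigma(x)=\frac1\sigma\int_0^{\ell_f}\exp\left(-\frac{\|\gamma_f(u)-x\|^2}{\sigma^2}\right)du .
\end{equation}
A point $x$ outside the compact set $\gamma_f([0,\ell_f])$ lies at some distance $\delta>0$ from it, so $F_\sigma(x)\le\ell_f\,\sigma^{-1}\exp(-\delta^2/\sigma^2)\to0$. By Assumption~\ref{A2}, $F_\sigma(\gamma_e(s))\to0$ for almost every $s$. The lemma follows from~\eqref{eq:F} by dominated convergence once $F_\sigma(x)$ is bounded independently of $x$ and $\sigma$.

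To bound it, divide $[0,\ell_f]$ into $\lceil K\ell_f\rceil$ intervals of length at most $1/K$. On such an interval~$I$, let $v$ be the unit tangent at the left endpoint and put $h(u)=(\gamma_f(u)-x)\cdot v$. Then $|h(u)|\le\|\gamma_f(u)-x\|$, and Assumption~\ref{A1} gives $h'(u)=1-\frac12\|\gamma_f'(u)-v\|^2\ge\frac12$. Substituting $z=h(u)/\sigma$, we find that $I$ contributes to $F_\sigma(x)$ at most
\[
\frac2\sigma\int_I\exp\left(-\frac{h(u)^2}{\sigma^2}\right)h'(u)\,du\le2\int_{\bR}\exp(-z^2)\,dz=2\sqrt\pi .
\]
Hence $F_\sigma(x)\le2\sqrt\pi\,\lceil K\ell_f\rceil$.
\end{proof}

\end{document}
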